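# A short proof of the exactness of decentralised linear programming for event detection, with a corrected threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan, Ling and Tian (2015) state that their decentralised linear programming (DLP) algorithm exactly solves a linear program for event detection. They assume that the influence matrix is symmetric, nonnegative and strictly diagonally dominant with unit diagonal, and that the events and the tolerance $\theta$ are large relative to the noise $\mathbf n$. A four-node example shows that the statement is false as printed. For the same class of matrices, we give a short proof of exactness when $\theta\ge\frac{1+\rho}{(1-\rho)(1+2\rho)}\|\mathbf n\|_\infty$, where $\rho$ is the largest off-diagonal row sum. No lower bound on the event amplitudes is needed. The constant is sharp, so the original statement is proved for precisely those values of its parameters for which it is true. The only external result used is the contraction mapping theorem.

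**Keywords:** wireless sensor network; event detection; linear programming; projected Jacobi iteration; diagonal dominance.

## 1 Introduction

A wireless sensor network can locate events by finding the nonnegative amplitude vector of least $\ell_1$ norm that fits every measurement within a tolerance $\theta$. The DLP algorithm (Ling et al., 2010; Yuan et al., 2015) is a heuristic for this linear program in which each node transmits one number per iteration. The question is when its limit is an optimal solution.

Yuan et al. (2015) give two results for symmetric, nonnegative, strictly diagonally dominant influence matrices with unit diagonal. Their Proposition 1 says that the limit solves a reweighted program without the upper bounds on the residual. It is deduced from theorems of Mangasarian (1976b, 1991). Their main result, Proposition 2, says that the limit solves the original program when the events and the tolerance are large enough. Its proof uses simplex bases, sensitivity analysis and perturbation of matrix inverses, and takes six lemmas in two appendices. We know of no later proof or correction.

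This paper replaces that analysis with three observations. The iteration is a contraction. A componentwise inequality shows that its limit is optimal whenever it is feasible. An invariant box shows that the limit is feasible when $\theta$ exceeds an explicit multiple of the noise level. No matrix is inverted, and neither duality nor the simplex method is used.

We do not prove the main result as printed, because it is false. Its hypotheses involve three parameters: the smallest and largest row sums of the matrix, and a number $\beta$ that bounds the ratio of tolerance to noise from below. We prove the result whenever $\beta$ is at least an explicit constant $\beta_*$ depending on the largest row sum. For every other admissible choice of the three parameters, we give a counterexample. Proposition 1 of Yuan et al. is recovered in full.

Two of the ingredients are classical. The contraction argument is standard for projected iterations in linear complementarity problems; see Ahn (1981). The optimality of the limit once the upper bounds are dropped is an instance of the theory of Mangasarian (1976a, 1976b) and Cottle and Pang (1978), and we only supply a direct proof. The contributions here are the invariant box, the sharp threshold and the counterexamples. A related result of Meinshausen et al. (2007) identifies the Lasso with the Dantzig selector under a diagonal dominance condition. There the variables have no sign constraint, so the feasibility question does not arise.

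Sections 2 and 3 set out the problem, the algorithm and the published claim. Section 4 contains the proof, Section 5 shows that the threshold cannot be lowered, and Section 6 concludes.

## 2 Problem formulation

Consider $L$ sensor nodes, and let $f_{ij}$ be the influence on node $i$ of a unit event at node $j$. Inequalities and maxima of vectors are taken componentwise. We write $\mathbf x^+=\max\{\mathbf x,\mathbf 0\}$ and $\mathbf x^-=\max\{-\mathbf x,\mathbf 0\}$, and $\mathbf 1$ is the all-ones vector. As in Yuan et al. (2015), we make two assumptions.

**(A1)** *The matrix $\mathbf F=(f_{ij})$ is symmetric, nonnegative and strictly diagonally dominant, with unit diagonal.*

Let $s_{\min}$ and $s_{\max}$ be its smallest and largest row sums, and put
$$\mathbf A=\mathbf F-\mathbf I,\qquad \rho=s_{\max}-1 .$$
Then $\mathbf A=(a_{ij})$ is symmetric and nonnegative, $\mathbf A\mathbf 1\le\rho\mathbf 1$, and $0\le\rho<1$.

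**(A2)** *The measurement vector is $\mathbf b=\mathbf F\mathbf c_0+\mathbf n$, where $\mathbf c_0\ge\mathbf 0$ is the true event vector and $\mathbf n$ is the noise.*

Put
$$\nu=\|\mathbf n\|_\infty,\qquad \mathcal E=\{j:c_{0j}>0\},\qquad \gamma=\max_i\sum_{j\in\mathcal E}a_{ij}.$$
Thus $\gamma$ is the largest total weight that links a node to events at other nodes, and $0\le\gamma\le\rho$.

For a tolerance $\theta\ge0$, the event detection problem is
$$\min_{\mathbf c}\ \mathbf 1^T\mathbf c\qquad\text{s.t.}\qquad -\theta\mathbf 1\le\mathbf F\mathbf c-\mathbf b\le\theta\mathbf 1,\quad \mathbf c\ge\mathbf 0. \tag{1}$$
Dropping the upper bounds enlarges its feasible set to
$$\mathcal P=\{\mathbf c\ge\mathbf 0:\ \mathbf F\mathbf c-\mathbf b\ge-\theta\mathbf 1\}.$$

## 3 Decentralised algorithm

The DLP algorithm (Yuan et al., 2015, Algorithm 1) starts from $\mathbf c(0)=\mathbf 0$ and iterates
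$$\mathbf c(t+1)=T(\mathbf c(t)),\qquad T(\mathbf c)=[\mathbf b-\theta\mathbf 1-\mathbf A\mathbf c]^+. \tag{2}$$
Under (A2), the same map can be written as
$$T(\mathbf c)=[\mathbf c_0-\theta\mathbf 1-\mathbf g(\mathbf c)]^+,\qquad \mathbf g(\mathbf c)=\mathbf A(\mathbf c-\mathbf c_0)-\mathbf n. \tag{3}$$

In our notation, the published exactness statement is the following.

**Claim** (Yuan et al., 2015, Proposition 2): *Assume (A1), (A2) and*
$$\frac{s_{\min}-1}{s_{\max}-1}>\frac1\beta>0. \tag{4}$$
*If $\theta\ge\beta\nu$ and $c_{0j}\ge(\beta+1)\nu$ for all $j\in\mathcal E$, then the DLP algorithm converges to an optimal solution of (1).*

## 4 Convergence property of DLP

We first show that the limit is optimal whenever it is feasible. We then give a condition under which it is feasible.

**Proposition 1:** *Assume (A1). From every starting point, iteration (2) converges to the unique fixed point $\mathbf c^*$ of $T$. This point is the unique minimiser over $\mathcal P$ of both $\mathbf 1^T\mathbf c$ and $\mathbf 1^T\mathbf F\mathbf c$. Consequently, it is the unique optimal solution of (1) if and only if $\mathbf F\mathbf c^*-\mathbf b\le\theta\mathbf 1$.*

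*Proof:* Taking positive parts does not increase distances, so $\|T(\mathbf c)-T(\mathbf c')\|_\infty\le\rho\|\mathbf c-\mathbf c'\|_\infty$. The contraction mapping theorem gives the first assertion.

The equation $\mathbf c^*=T(\mathbf c^*)$ shows that $\mathbf c^*\in\mathcal P$, and that $(\mathbf F\mathbf c^*-\mathbf b)_i=-\theta$ whenever $c_i^*>0$. Take any other $\mathbf c\in\mathcal P$ and put $\mathbf d=\mathbf c-\mathbf c^*$. If $d_i<0$, then $c_i^*>0$, so $(\mathbf F\mathbf d)_i\ge0$ and hence $-d_i\le(\mathbf A\mathbf d)_i\le(\mathbf A\mathbf d^+)_i$. Therefore
$$\mathbf d^-\le\mathbf A\mathbf d^+. \tag{5}$$
Since $\mathbf d\neq\mathbf 0$, this forces $\mathbf d^+\ne\mathbf 0$. It also gives $\mathbf d\ge(\mathbf I-\mathbf A)\mathbf d^+$. Using $\mathbf 1^T\mathbf A\le\rho\mathbf 1^T$ and the nonnegativity of $\mathbf A$ and $\mathbf F$, we obtain
$$\begin{aligned}
\mathbf 1^T\mathbf d&\ \ge\ \mathbf 1^T(\mathbf I-\mathbf A)\mathbf d^+\ \ge\ (1-\rho)\,\mathbf 1^T\mathbf d^+>0,\\
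\mathbf 1^T\mathbf F\mathbf d&\ \ge\ \mathbf 1^T(\mathbf I-\mathbf A^2)\mathbf d^+\ \ge\ (1-\rho^2)\,\mathbf 1^T\mathbf d^+>0 .
\end{aligned}$$
This proves the second assertion. The third follows because the feasible set of (1) consists of the points of $\mathcal P$ that satisfy the upper bounds. □

**Remark 1:** The assertion about $\mathbf 1^T\mathbf F\mathbf c$ is Proposition 1 of Yuan et al. (2015), and it is not needed below. The link with Mangasarian's theory is the identity $\mathbf F(\mathbf I-\mathbf A)=\mathbf I-\mathbf A^2$, in which both $\mathbf I-\mathbf A$ and $\mathbf I-\mathbf A^2$ have nonpositive off-diagonal entries and positive column sums.

The next proposition is the main result.

**Proposition 2:** *Assume (A1), (A2) and*
$$2\rho\gamma\theta\le(1+\rho)(\theta-\nu). \tag{6}$$
*Then the DLP algorithm converges to the unique optimal solution of (1). In particular, it does so for every $\mathbf c_0\ge\mathbf 0$ if*
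$$\theta\ge\beta_*\nu,\qquad\text{where}\quad \beta_*=\frac{1+\rho}{(1-\rho)(1+2\rho)}. \tag{7}$$

*Proof:* Put $\delta=[2\gamma\theta+\nu-\theta]^+$. Then $\rho\delta\le\theta-\nu$: for $\delta>0$ this is a rearrangement of (6), and for $\delta=0$ it holds because (6) implies $\theta\ge\nu$. Consider the closed box
$$\mathcal K=\{\mathbf c\ge\mathbf 0:\ -2\theta\mathbf 1\le\mathbf c-\mathbf c_0\le\delta\mathbf 1\}.$$
For $\mathbf c\in\mathcal K$, the vector $\mathbf c-\mathbf c_0$ can be negative only on $\mathcal E$, so
$$-(2\gamma\theta+\nu)\mathbf 1\ \le\ \mathbf g(\mathbf c)\ \le\ (\rho\delta+\nu)\mathbf 1\ \le\ \theta\mathbf 1. \tag{8}$$
The vector inside the brackets in (3) thus lies between $\mathbf c_0-2\theta\mathbf 1$ and the nonnegative vector $\mathbf c_0+\delta\mathbf 1$. Hence $T$ maps $\mathcal K$ into itself. Iterating from $\mathbf c_0\in\mathcal K$ shows that $\mathbf c^*\in\mathcal K$. By (3) and (8),
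$$\mathbf F\mathbf c^*-\mathbf b=T(\mathbf c^*)-\mathbf c_0+\mathbf g(\mathbf c^*)=\max\{-\theta\mathbf 1,\ \mathbf g(\mathbf c^*)-\mathbf c_0\}\le\theta\mathbf 1,$$
and Proposition 1 applies.

Finally, (7) rearranges to $2\rho^2\theta\le(1+\rho)(\theta-\nu)$, which implies (6) since $\gamma\le\rho$. □

**Remark 2:** Proposition 2 proves the Claim whenever $\beta\ge\beta_*$. It uses neither (4) nor the lower bound on the event amplitudes.

**Remark 3:** Yuan et al. obtain (2) by letting node $i$ minimise $c_i\ge0$ subject to $|b_i-c_i-(\mathbf A\mathbf c(t))_i|\le\theta$. Formula (2) solves this local program when it is feasible, but is defined even when it is not. If all the local programs are feasible for infinitely many $t$, then $\mathbf c(t+1)+\mathbf A\mathbf c(t)-\mathbf b\le\theta\mathbf 1$ for those $t$. Passing to the limit and applying Proposition 1 shows that $\mathbf c^*$ solves (1). So if local feasibility is added as a hypothesis, the Claim holds for every $\beta$.

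Yuan et al. also derive from the Claim that $\theta\ge4\nu$ suffices on a square grid. We obtain this constant under either of two extra conditions, and make no assertion about the remaining grid instances.

**Corollary 3:** *Assume (A1), (A2) and $\theta\ge4\nu$. If $\rho\le0.82$ or $\gamma\le3/4$, then the DLP algorithm converges to the unique optimal solution of (1).*

*Proof:* Since $\theta-\nu\ge\frac34\theta$, condition (6) holds when $2\rho\gamma/(1+\rho)\le3/4$. This quantity is at most $\gamma$. It is also at most $2\rho^2/(1+\rho)$, which increases with $\rho$ and is below $0.74$ at $\rho=0.82$. □

For example, suppose that each grid node is coupled only to its horizontal and vertical neighbours, with a common weight below $1/4$. Then $\gamma\le3/4$ provided that no node has events at all four neighbours.

## 5 Counterexamples and sharpness

We first refute the Claim with a single event. Place four nodes at the corners of a square, numbered cyclically, with influence $1/3$ along each side:
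$$\mathbf F=\frac13\begin{pmatrix}3&1&0&1\\1&3&1&0\\0&1&3&1\\1&0&1&3\end{pmatrix},\qquad
\mathbf c_0=\begin{pmatrix}30\\0\\0\\0\end{pmatrix},\qquad
\mathbf n=\begin{pmatrix}-9\\9\\-9\\9\end{pmatrix},\qquad \theta=11 .$$
Here $s_{\min}=s_{\max}=5/3$ and $\nu=9$, so all the hypotheses of the Claim hold for any $\beta\in(1,11/9]$. Problem (1) is feasible, since $\mathbf c_0$ satisfies its constraints.

We have $\mathbf b=(21,19,-9,19)^T$, and substitution in (2) shows that the fixed point is $\mathbf c^*=(6,6,0,6)^T$. Its residual is
$$\mathbf F\mathbf c^*-\mathbf b=(-11,\,-11,\,13,\,-11)^T .$$
Since $13>\theta$, the limit of the algorithm is infeasible for (1).

**Remark 4:** The example locates an error in the published proof. In Appendix A.III of Yuan et al. (2015), the argument for their inequality (24) asserts that $\sum_{j\in\mathcal E}f_{ij}(\theta-n_j)\le\theta-n_i$ for all $i\notin\mathcal E$. At node 2 of the example, this reads $20/3\le2$.

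A larger version of the example shows that $\beta_*$ is the exact threshold.

**Proposition 4:** *Fix numbers $1<s_{\min}\le s_{\max}<2$ and $\beta$ satisfying (4). The Claim holds for all instances with these three parameter values if and only if $\beta\ge\beta_*$.*

*Proof:* Sufficiency follows from Proposition 2. Suppose that $\beta<\beta_*$, and take $\theta=\beta$. Then $\theta>1$ by (4), and $2\rho^2\theta>(1+\rho)(\theta-1)$ by the definition of $\beta_*$. Choose $k\ge2$ so large that $\gamma=\rho(k-1)/k$ satisfies
$$2\rho\gamma\theta>(1+\rho)(\theta-1).$$
Define
$$y=\frac{\gamma(\theta+1)-(\theta-1)}{1-\rho\gamma},\qquad x=\theta+1+\rho y .$$
Then $\gamma x-y=\theta-1$, and
$$(1-\rho\gamma)(\rho y+1-\theta)=2\rho\gamma\theta-(1+\rho)(\theta-1)>0. \tag{9}$$
In particular, $y>0$ and $x>\beta+1$.

Take disjoint node sets $\mathcal U$, $\mathcal V$ and $\mathcal W$ of sizes $k$, $k$ and $2$. Join every node of $\mathcal U$ to every node of $\mathcal V$ with weight $\rho/k$, and join the two nodes of $\mathcal W$ with weight $s_{\min}-1$. All other off-diagonal entries of $\mathbf F$ are zero. Then (A1) holds with the prescribed extreme row sums.

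Fix $u\in\mathcal U$, and place events of a common amplitude $C\ge x$ on $\mathcal E=\mathcal U\setminus\{u\}$. Let the noise be $-1$ on $\mathcal U$, $+1$ on $\mathcal V$ and $0$ on $\mathcal W$. Then $\nu=1$, and every hypothesis of the Claim is satisfied.

Let $\mathbf c$ equal $C-x$ on $\mathcal E$, $y$ on $\mathcal V$, and $0$ elsewhere. Then
$$g_i(\mathbf c)=\begin{cases}\rho y+1=x-\theta, & i\in\mathcal U,\\ -\gamma x-1=-y-\theta, & i\in\mathcal V,\\ 0,& i\in\mathcal W.\end{cases}$$
By (3), $T(\mathbf c)=\mathbf c$, so $\mathbf c$ is the limit of the algorithm. But $(\mathbf F\mathbf c-\mathbf b)_u=\rho y+1>\theta$ by (9). The limit is therefore infeasible for (1). □

**Remark 5:** The amplitude $C$ may be arbitrarily large, and adding copies of $\mathcal W$ makes the fraction of nodes with events arbitrarily small. Hence the Claim cannot be repaired by requiring stronger events or a small overall fraction of them. Since $\beta_*\to\infty$ as $\rho\to1$, no lower bound on $\beta$ that is independent of $\mathbf F$ repairs it either.

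## 6 Conclusion

Under (A1), inequality (5) shows that the limit of the DLP algorithm solves the event detection problem whenever it is feasible. Under (A2) as well, an invariant box gives feasibility for $\theta\ge\beta_*\|\mathbf n\|_\infty$. Together these two steps prove the exactness statement of Yuan et al. (2015) for all $\beta\ge\beta_*$, and the statement fails for every smaller admissible $\beta$.
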